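\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bisect}{\textsc{Bisect}}

\begin{document}

\title{Learning to Minimize Maximum Tardiness with Logarithmic Dependence on the Number of Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning to Minimize Maximum Tardiness}
\institute{}
\maketitle

\begin{abstract}
We consider the stochastic version of online learning for minimizing maximum
tardiness (OMMT), introduced by Chen, Hatano, and Takimoto. A learner orders
\(n\) jobs in each of \(T\) rounds before seeing their processing times and due
dates, and is judged by the largest cumulative tardiness of a job. The known
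bounds on the expected regret are \(O(\sqrt{Tn\log n}+n\log n/\Delta^2)\) in
general and \(O(n\log n/\Delta^2)\) when the optimal order is unique, where
\(\Delta\) is the optimality gap. We give a polynomial-time algorithm that
improves them to \(O(\sqrt{T\log n})\) and \(O(\log n/\Delta)\). We prove that
the factor \(\sqrt{\log n}\) is necessary in a bound valid for all \(T\), that
\(\sqrt T\) is necessary even for a constant gap, and that \(1/\Delta\) is
necessary. In contrast, Follow-the-Leader can suffer linear regret for
\(\Omega(n)\) rounds.
Our main tool applies to all of Lawler's problem \(1|\mathrm{prec}|h_{\max}\)
with bounded random costs. With constant confidence, \(O(\log^4 n/\eps^2)\)
samples suffice to find an \(\eps\)-optimal schedule in polynomial time, although
every empirical risk minimizer needs \(\Omega(n)\) samples.
\end{abstract}

\section{Introduction}

Minimizing the largest cost of a job on one machine is among the oldest
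tractable scheduling problems. Lawler's Lowest Cost Last (LCL)
algorithm~\cite{Lawler} solves it for arbitrary nondecreasing costs by filling
the positions from last to first. Hodgson~\cite{Hodgson} showed that the same
rule minimizes the largest expected cost when processing times are random with a
known distribution. We ask how much is lost when the distribution must be
learned.

Chen, Hatano, and Takimoto~\cite{CHT} formulated this question as an online
problem, called OMMT. In every round the learner commits to an order of the
jobs, then sees an instance, and each job accumulates its tardiness. The regret
compares the largest accumulated tardiness with that of the best fixed order in
hindsight. For i.i.d.\ instances, they bounded the expected regret of
Follow-the-Leader (FTL) by \(O(\sqrt{Tn\log n}+n\log n/\Delta^2)\), and by
\(O(n\log n/\Delta^2)\) if the optimal order is unique. They left open three
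matters in this setting: lower bounds for arbitrary algorithms, a better
dependence on \(n\) and \(\Delta\), and whether the \(\sqrt T\) term is needed.

The obstacle to a better dependence on \(n\) is overfitting. Each step of LCL
evaluates costs on a set of jobs that earlier steps chose from the same data.
As a result, FTL can have linear regret for \(\Omega(n)\) rounds
(Proposition~\ref{prop:ftl}).

For general monotone costs, we show that this obstacle can be overcome at a
polylogarithmic price. An \(\eps\)-optimal schedule can be found with
probability \(1-\delta\) from
\[
  O\!\left(\frac{\log^3 n\,\log(n/\delta)}{\eps^2}\right)
\]
samples (Theorem~\ref{thm:general}). The reason is that monotonicity traps an
entire empirical run of the greedy process between two population runs. The set
that the run reaches is therefore reliable, even when its individual steps are
not. We use the run only to choose a midpoint, and then rebuild both halves
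recursively from new data. All subproblems at one depth share a batch, so
\(O(\log n)\) batches suffice.

For tardiness, we remove the additional logarithms by playing a mixture of
schedules. The resulting algorithm has expected regret \(O(\sqrt{T\log n})\)
under every distribution, and \(O(\log n/\Delta)\) when the optimum is unique
(Theorems~\ref{thm:regret} and~\ref{thm:gap}). These are the familiar rates for
\(n\) experts, although there are \(n!\) schedules. The algorithm knows neither
\(T\) nor \(\Delta\), and takes \(O(n^2)\) amortized time per round.

We then prove lower bounds for arbitrary algorithms. The regret can be
\(\Omega(\sqrt{T\log T})\) whenever \(n\ge100T+3\) (Theorem~\ref{thm:lower}).
Hence the minimax expected regret \(\Reg^\ast(n,T)\) satisfies
\[
  \sup_{T\ge1}\frac{\Reg^\ast(n,T)}{\sqrt T}=\Theta\bigl(\sqrt{\log n}\bigr).
\]
With three jobs, the regret can be \(\Omega(\sqrt T)\) for \(\Delta=1/6\) and two
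optimal orders, and \(\Omega(1/\Delta)\) for a unique optimal order
(Theorem~\ref{thm:three}). For \(T\) much larger than \(n\), our upper and lower
bounds still differ by a factor of at most \(O(\sqrt{\log n})\).

\subsection{Related Work}

Online learning with a global function of cumulative vector losses was studied
by Even-Dar et al.~\cite{EKMM,EMM} and by Kesselheim and Singla~\cite{KS}. Their
learners choose among explicitly listed actions. For stochastic OMMT, we know of
no bounds better than those of~\cite{CHT}. That paper also treats adversarial
instances, which we do not consider.

The monotonicity behind LCL is that of antimatroids and bottleneck
problems~\cite{BF,Eppstein}. Theorem~\ref{thm:general} is stated at this level
of generality.

Running LCL on samples is a case of adaptive data analysis~\cite{DFHPRR}. Fresh
data for each step costs a factor \(n\) in sample size. Methods based on
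differential privacy~\cite{BNSSSU} reduce the dependence to roughly \(\sqrt n\),
and polynomial dependence on the number of queries is unavoidable for arbitrary
adaptive queries over large domains~\cite{HU,SU}. Our algorithm avoids it
through monotonicity. Its recursion has the shape of Savitch's
algorithm~\cite{Savitch}. The use of a preliminary solution to reduce variance,
in Section~\ref{sec:splice}, is standard; see, e.g.,~\cite{JZ}. Learnable
problems on which empirical risk minimization fails are known from stochastic
convex optimization~\cite{SSSS}, and our examples borrow from there the idea of
exploiting coordinates that the sample has not seen.

\section{Preliminaries}
\label{sec:prelim}

Let \(n\ge2\). A schedule is a permutation \(\sigma\) of \([n]\), where
\(\sigma(j)\) is the position of job \(j\). The set of jobs after \(j\) is
\(R_j(\sigma):=\{i:\sigma(i)>\sigma(j)\}\). A \emph{suffix} of \(\sigma\) is the
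set of its last \(k\) jobs for some \(0\le k\le n\). The suffixes other than
\([n]\), which we call proper, are exactly the sets \(R_j(\sigma)\).

A \emph{monotone instance} consists of functions
\(h_1,\dots,h_n:2^{[n]}\to[0,1]\) that are nonincreasing under inclusion. The
loss of job \(j\) is \(\ell_j(\sigma):=h_j(R_j(\sigma))\). This includes every
bounded nondecreasing function of the completion time. Instances are drawn
i.i.d.\ from an unknown distribution, with arbitrary dependence between jobs.
Define
\[
  g_j(R):=\E h_j(R),\qquad
  F(\sigma):=\max_j g_j(R_j(\sigma)),\qquad
  v:=\min_\sigma F(\sigma),
\]
and fix a minimizer \(\sigma^\star\). The gap \(\Delta\) is the smallest positive
value of \(F(\sigma)-v\). For a distribution \(\pi\) over schedules, let
\(F(\pi):=\max_j\E_{\sigma\sim\pi}\,g_j(R_j(\sigma))\).

A hat denotes the corresponding quantity for the empirical distribution of a
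sample. \emph{Extended LCL} starts from \(R=\emptyset\), repeatedly places a job
\(j\notin R\) minimizing \(\hat g_j(R)\) immediately before \(R\), and adds it to
\(R\). Its output \(\hat\sigma\) satisfies
\(\hat F(\hat\sigma)=\hat v\)~\cite{Lawler,CHT}.

We use the Hoeffding, Azuma, and Bernstein inequalities~\cite{BLM}, and write
\(\|Y\|_q:=(\E|Y|^q)^{1/q}\). If each of \(Y_1,\dots,Y_N\), \(N\ge2\), is a sum of
\(t\) martingale differences bounded by \(1\), then Azuma's inequality and a union
bound give
\begin{equation}\label{eq:max}
  \bigl\|\max\nolimits_i|Y_i|\bigr\|_4=O\bigl(\sqrt{t\log N}\bigr).
\end{equation}
All implied constants are absolute. We have not optimized them, and some are
large. Running times count arithmetic operations.

The optimal \emph{value} is easy to estimate.

\begin{lemma}\label{lem:value}
There is a set of at most \(2n\) pairs \((j,R)\), depending only on the
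distribution, with the following property. Let \(X\) be the maximum of
\(|\hat g_j(R)-g_j(R)|\) over these pairs, and \(Z\) its maximum over all pairs.
Then
\[
  v-X\le\hat v\le\hat F(\sigma^\star)\le v+X,
  \qquad F(\hat\sigma)\le v+2Z.
\]
For \(m\) samples, \(\Prob(X>x)\le4ne^{-2mx^2}\),
\(\|X\|_4=O(\sqrt{\log n/m})\), and \(\|Z\|_4=O(\sqrt{n/m})\).
\end{lemma}

See Appendix~\ref{app:value} for the proof.

\subsection{The OMMT Model}

In OMMT an instance consists of nonnegative processing times \(p_i\) and due
dates \(d_i\), and
\[
  h_j(R):=\frac1n\Bigl(\sum_{i\notin R}p_i-d_j\Bigr)_+ .
\]
As in~\cite{CHT}, the only assumption is that all losses lie in \([0,1]\). In
round \(t\), the learner chooses \(\sigma^{(t)}\) and then observes the \(t\)-th
instance. Its regret is \(\Reg_T:=\ALG_T-\OPT_T\), where
\[
  \ALG_T:=\max_j\sum_{t=1}^T\ell^{(t)}_j(\sigma^{(t)}),\qquad
  \OPT_T:=\min_\sigma\max_j\sum_{t=1}^T\ell^{(t)}_j(\sigma).
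\]

We need one special property of tardiness. Let
\(c(R):=\min\{1,\frac1n\sum_{i\in R}p_i\}\) and \(\bar c(R):=\E c(R)\). Since
\(h_j(\emptyset)\le1\), we have \(h_j(R)=(h_j(\emptyset)-c(R))_+\). Therefore
\begin{equation}\label{eq:cover}
  0\le h_j(R)-h_j(R')\le c(R')-c(R)\qquad\text{for }R\subseteq R'.
\end{equation}

\section{Learning under Monotone Costs}
\label{sec:general}

A \emph{rule} is a map \(A:2^{[n]}\to2^{[n]}\) such that \(R\subseteq A(R)\), and
\(A(R)\subseteq A(R')\) whenever \(R\subseteq R'\). We write \(A^i\) for its
\(i\)-th iterate, and \(A\subseteq A'\) for pointwise inclusion. Nonincreasing
scores \(\phi=(\phi_j)_j\) and a threshold \(\tau\) define the rule
\[
  [\phi\le\tau](R):=R\cup\{j:\phi_j(R)\le\tau\}.
\]

A list \((j_1,\dots,j_r)\), possibly with repetitions, is \emph{\(A\)-valid from
\(R\)} if \(j_i\in A(R\cup\{j_1,\dots,j_{i-1}\})\) for all \(i\). It then remains
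valid from any superset of \(R\). We turn a list into a schedule by keeping first
occurrences and filling the positions from last to first. Any missing jobs go in
front. If the list contains all jobs and is \([\phi\le\tau]\)-valid from
\(\emptyset\), the schedule satisfies
\begin{equation}\label{eq:valid}
  \phi_j(R_j(\sigma))\le\tau\qquad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:depth}
We have \([g\le\tau]^k(\emptyset)=[n]\) if \(\tau\ge v\) and \(k\ge n\). For OMMT
and any \(\eps>0\), the same holds if \(\tau\ge v+\eps\) and \(k>1/\eps\).
\end{lemma}

See Appendix~\ref{app:depth} for the proof.

\subsection{Bisection}

Fix an integer \(L\ge1\) and rules \(A_0\subseteq\dots\subseteq A_{L+1}\), which
the learner does not know. The learner has independent batches
\(\mathcal B_0,\dots,\mathcal B_L\) of samples. Batch \(\mathcal B_k\) determines
rules \(\hat A_{k,a}\), \(0\le a\le L\). We assume that, for every \emph{fixed}
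\(R\), \(k\), and \(a\),
\begin{equation}\label{eq:sandwich}
  A_a(R)\subseteq\hat A_{k,a}(R)\subseteq A_{a+1}(R)
\end{equation}
holds with probability at least \(1-\beta\).

\begin{algorithm}[t]
\caption{\(\Bisect(R,k,a)\)}
\label{alg:bisect}
\begin{algorithmic}[1]
\If{\(k=0\)}
  \State \Return the jobs of \(\hat A_{0,a}(R)\setminus R\), in any order
\EndIf
\State \(E\gets(\hat A_{k,a})^{2^{k-1}}(R)\)
\State \(\Lambda_1\gets\Bisect(R,\,k-1,\,a+1)\)
\State \(\Lambda_2\gets\Bisect(E,\,k-1,\,a)\)
\State \Return \(\Lambda_1\) followed by \(\Lambda_2\)
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:bisect}, the second recursive call starts from \(E\) and
ignores the output of the first. This is what allows the two calls to share
their batches. The first call uses a more permissive rule so that it reaches all
of \(E\).

\begin{lemma}\label{lem:bisect}
With probability at least \(1-(L+1)2^L\beta\), the list
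\(\Bisect(\emptyset,L,0)\) is \(A_{L+1}\)-valid from \(\emptyset\) and contains
\(A_0^{2^L}(\emptyset)\). Each batch is used in at most \(2^L\) applications of a
rule.
\end{lemma}

\begin{proof}
The recursion tree and its labels \((k,a)\) are deterministic. There are
\(2^{L-k}\) calls at level \(k\), each with \(a\le L-k\). This gives the bound on
the number of applications.

A call \((R,k,a)\) with \(k\ge1\) is \emph{good} if \eqref{eq:sandwich} holds at
all the sets \(A_a^i(R)\) and \(A_{a+1}^i(R)\) with \(0\le i<2^{k-1}\). A call with
\(k=0\) is good if \eqref{eq:sandwich} holds at \(R\). The argument \(R\) of a
level-\(k\) call is a function of \(\mathcal B_{k+1},\dots,\mathcal B_L\). Given
these batches, the at most \(2^k\) sets in question are fixed, while
\(\mathcal B_k\) keeps its distribution. The call is thus bad with probability at
most \(2^k\beta\). By a union bound, all calls are good with probability at least
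\(1-(L+1)2^L\beta\). Assume that they are.

Consider a call with \(k\ge1\), and write \(\hat A:=\hat A_{k,a}\). Then
\begin{equation}\label{eq:run}
  A_a^i(R)\subseteq\hat A^i(R)\subseteq A_{a+1}^i(R)
  \qquad(0\le i\le2^{k-1}).
\end{equation}
Indeed, if this holds for some \(i<2^{k-1}\), then goodness and the monotonicity of
\(\hat A\) give
\[
  A_a^{i+1}(R)\subseteq\hat A(A_a^i(R))\subseteq\hat A^{i+1}(R)
  \subseteq\hat A(A_{a+1}^i(R))\subseteq A_{a+1}^{i+1}(R).
\]

We now show by induction on \(k\) that the output \(\Lambda\) of each call
\((R,k,a)\) is \(A_{L+1}\)-valid from \(R\) and satisfies
\(R\cup\Lambda\supseteq A_a^{2^k}(R)\). For \(k=0\) this follows from
\eqref{eq:sandwich}. For \(k\ge1\), the list \(\Lambda_1\) is valid from \(R\), and
\eqref{eq:run} gives
\[
  R\cup\Lambda_1\supseteq A_{a+1}^{2^{k-1}}(R)\supseteq E.
\]
The list \(\Lambda_2\) is valid from \(E\), and hence from \(R\cup\Lambda_1\). So
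the concatenation is valid from \(R\). Finally, by \eqref{eq:run} again,
\[
  R\cup\Lambda_1\cup\Lambda_2\supseteq E\cup\Lambda_2
  \supseteq A_a^{2^{k-1}}(E)\supseteq A_a^{2^k}(R).
\]
The root call gives the lemma.
\qed
\end{proof}

\subsection{Sample Complexity}

For batches of size \(b\) and a parameter \(\zeta>0\), take
\(A_a:=[g\le\tau+2a\zeta]\) and \(\hat A_{k,a}:=[\hat g\le\tau+(2a+1)\zeta]\),
with \(\hat g\) computed on \(\mathcal B_k\). Hoeffding's inequality gives
\eqref{eq:sandwich} with \(\beta=2ne^{-2b\zeta^2}\). Lemma~\ref{lem:bisect} and
\eqref{eq:valid} yield the following.

\begin{corollary}\label{cor:additive}
Suppose that \([g\le\tau]^{2^L}(\emptyset)=[n]\). With these rules, \Bisect{}
produces a schedule with \(F(\sigma)\le\tau+2(L+1)\zeta\), except with probability
at most \(2n(L+1)2^Le^{-2b\zeta^2}\).
\end{corollary}

\begin{theorem}\label{thm:general}
Let \(\eps,\delta\in(0,1)\). There is an algorithm that, for every distribution
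over monotone instances, uses
\(m=O(\eps^{-2}\log^3n\,\log(n/\delta))\) samples and \(O(n^2m)\) cost
evaluations, and returns a schedule with \(F(\sigma)\le v+\eps\) with probability
at least \(1-\delta\).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:value}, \(O(\eps^{-2}\log(n/\delta))\) samples give
\(|\hat v-v|\le\eps/4\) with probability at least \(1-\delta/2\). Set
\(\tau:=\hat v+\eps/4\), \(L:=\lceil\log_2n\rceil\), and
\(\zeta:=\eps/(4(L+1))\). Then \(v\le\tau\le v+\eps/2\), so
Lemma~\ref{lem:depth} supplies the hypothesis of Corollary~\ref{cor:additive}.
Apply the corollary to \(L+1\) new batches of size
\(b=O(\zeta^{-2}\log(n/\delta))\), chosen to make its failure probability at most
\(\delta/2\). One application of a rule takes \(nb\) evaluations, and
\(2^L\le2n\).
\qed
\end{proof}

The theorem covers precedence constraints. Halve all costs, and set
\(h_j(R):=1\) whenever a required successor of \(j\) is missing from \(R\). The
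costs remain monotone, infeasible schedules have value \(1\), and feasible ones
have value at most \(1/2\). Now apply the theorem with accuracy \(\eps/2\).

\section{Stochastic OMMT}
\label{sec:ommt}

An online learner may vary its schedule, so it suffices to find a distribution
\(\pi\) with small \(F(\pi)\). For tardiness, this freedom removes the factor
\(\log^3n\) from Theorem~\ref{thm:general}.

\subsection{Splicing Two Schedules}
\label{sec:splice}

We run \Bisect{} twice. The second run estimates the loss of each job relative
to its loss under the first schedule. The additional error of this run is
proportional to the expected distance between the two losses. A random splice of
the two schedules then gains an amount proportional to the square of that
distance.

We use four independent blocks of \(m\) samples and the parameters
\[
\begin{gathered}
  \eps:=2\sqrt{\frac{\ln n}{m}},\qquad
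  L:=\Bigl\lceil\log_2\min\Bigl\{n,\frac2\eps\Bigr\}\Bigr\rceil,\qquad
  K:=L+1,\qquad b:=\Bigl\lfloor\frac mK\Bigr\rfloor,\\
  \gamma:=80K^2\eps,\qquad \Gamma:=2K\gamma,\qquad \rho:=\sqrt\eps .
\end{gathered}
\]
For small \(\eps\) we have \(K\le\log_2(8/\eps)\) and \(m\ge2/\eps^2\). Hence there
is an absolute constant \(\eps_0\in(0,1)\) such that \(\eps\le\eps_0\) implies
\begin{equation}\label{eq:small}
  b\ge\frac m{2K},\qquad \Gamma\le1,\qquad
  3\rho\Gamma+\frac{8\Gamma^2}{\rho}\le\eps .
\end{equation}
The last inequality holds because its left side is \(O(K^6\eps^{3/2})\). We assume
\(\eps\le\eps_0\) in this subsection. Note that \(e^{-2m\eps^2}=n^{-8}\) and
\(K2^L\le4n^2\). The procedure has five steps.

\begin{enumerate}
\item On block~1, compute \(\hat v\) and set \(\tau:=\hat v+2\eps\).

\item Split block~2 into \(K\) batches of size \(b\). Run the algorithm of
Corollary~\ref{cor:additive} with \(\zeta=\sqrt{2K}\,\eps\). Call the schedule
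\(\sigma^0\), and let \(P_j:=R_j(\sigma^0)\).

\item On block~3, compute the empirical means \(y_j\) of \(h_j(P_j)\) and \(z_j\)
of \(c(P_j)\).

\item Define
\[
  U_j(R):=\E\bigl(h_j(R)-h_j(P_j)\bigr)_+,\qquad
  W_j(R):=\E\bigl(h_j(P_j)-h_j(R)\bigr)_+,
\]
and, for \(0\le r\le2K\),
\[
  \phi^{(r)}_j(R):=y_j+(1-r\gamma)U_j(R)-(1+r\gamma)W_j(R)-\frac{r\eps}K .
\]
Split block~4 into \(K\) batches of size \(b\), and run \Bisect{} with
\(\hat A_{k,a}:=[\hat\phi^{(2a+1)}\le\tau+\eps]\). Here the hat replaces \(U_j\)
and \(W_j\) by their empirical means on batch \(k\). Call the schedule
\(\sigma^1\), and let \(Q_j:=R_j(\sigma^1)\).

\item For \(z\in[-1,1]\), let \(Y_z:=\{j:z_j<z\}\). The \emph{splice} \(\sigma_z\)
runs the jobs outside \(Y_z\) in the order of \(\sigma^1\), and then those of
\(Y_z\) in the order of \(\sigma^0\). Output the distribution \(\pi\) that plays
\(\sigma^1\) with probability \(1-\rho\), and otherwise plays \(\sigma_z\) for a
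uniform \(z\in[-1,1]\).
\end{enumerate}

Expectations here are over a new instance, with the blocks fixed. The function
\(U_j\) is nonincreasing, \(W_j\) is nondecreasing, and \(r\gamma\le\Gamma\le1\).
Thus the scores in Step~4, and likewise their empirical versions, are
nonincreasing. Since \(c\) is nondecreasing, each \(Y_z\) is a suffix of
\(\sigma^0\). So \(\pi\) is supported on at most \(n+1\) schedules. Applying a rule
takes \(O(nb)\) time, and the whole procedure takes \(O(n^2m)\) time.

Let \(D_j:=\E|h_j(P_j)-h_j(Q_j)|\in[0,1]\).

\begin{lemma}\label{lem:two}
With probability \(1-O(n^{-5})\), the following hold for all \(j\):
\begin{enumerate}
\item[(a)] \(X\le\eps\) on block~1, \(|y_j-g_j(P_j)|\le\eps\), and
\(|z_j-\bar c(P_j)|\le\eps\);
\item[(b)] \(g_j(P_j)\le v+2\Gamma\);
\item[(c)] \(g_j(Q_j)\le v+7\eps+\Gamma D_j\le v+2\Gamma\).
\end{enumerate}
\end{lemma}

\begin{proof}
We analyze each step conditionally on the earlier blocks. Part (a) fails with
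probability \(O(n^{-7})\), by Hoeffding's inequality. When \(X\le\eps\), we have
\(v+\eps\le\tau\le v+3\eps\), and Lemma~\ref{lem:depth} gives
\begin{equation}\label{eq:reach}
  [g\le\tau]^{2^L}(\emptyset)=[n].
\end{equation}
In Step~2 we have \(b\zeta^2\ge m\eps^2\). By Corollary~\ref{cor:additive},
\(F(\sigma^0)\le v+3\eps+(2K)^{3/2}\eps\le v+2\Gamma\), except with probability
\(O(n^{-5})\). This is (b).

For (c), consider the average of \(b\) i.i.d.\ variables in \([0,1]\) with mean
\(\mu\), and put \(x:=\gamma\mu/2+\eps/(4K)\). Since \(\mu\le2x/\gamma\),
Bernstein's inequality bounds the probability of a deviation larger than \(x\) by
\[
  2\exp\Bigl(-\frac{bx^2}{2\mu+2x/3}\Bigr)
  \le2\exp\Bigl(-\frac{b\gamma x}5\Bigr)
  \le2\exp\Bigl(-\frac{b\gamma\eps}{20K}\Bigr)\le2n^{-8}.
\]
Apply this to \(U_j(R)\) and \(W_j(R)\), whose coefficients in \(\phi_j^{(r)}\) are
at most \(2\) in absolute value. For a fixed \(R\) and a fixed batch, with
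probability at least \(1-4n^{-7}\), all \(j\) and \(r\) satisfy
\[
  \bigl|\hat\phi^{(r)}_j(R)-\phi^{(r)}_j(R)\bigr|
  \le\gamma\bigl(U_j(R)+W_j(R)\bigr)+\frac\eps K .
\]
The right side is exactly the amount by which \(\phi_j^{(r)}(R)\) decreases when
\(r\) increases by one. Hence \eqref{eq:sandwich} holds for the nested rules
\(A_a:=[\phi^{(2a)}\le\tau+\eps]\), with \(\beta=4n^{-7}\).

Since \(U_j(R)-W_j(R)=g_j(R)-g_j(P_j)\), part (a) gives
\(|\phi_j^{(0)}(R)-g_j(R)|\le\eps\). Thus \(A_0\supseteq[g\le\tau]\). By
\eqref{eq:reach}, Lemma~\ref{lem:bisect}, and \eqref{eq:valid}, except with
probability \(O(n^{-5})\), every \(j\) satisfies
\[
  v+4\eps\ge\tau+\eps\ge\phi_j^{(2K)}(Q_j)
  =\phi_j^{(0)}(Q_j)-\Gamma D_j-2\eps
  \ge g_j(Q_j)-\Gamma D_j-3\eps .
\]
Here we used \(U_j(Q_j)+W_j(Q_j)=D_j\). As \(7\eps\le\Gamma\), part (c) follows.
\qed
\end{proof}

\begin{lemma}\label{lem:splice}
On the event of Lemma~\ref{lem:two}, we have \(F(\pi)\le v+8\eps\).
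\end{lemma}

\begin{proof}
Fix a job \(j\). The set \(R_j(\sigma_z)\) equals \(P_j\) if \(j\in Y_z\), and
\(Y_z\cup Q_j\) otherwise. By (b), (c), and monotonicity, the expected loss of
\(j\) under every splice is at most \(v+2\Gamma\).

Suppose that \(z\in[z_j-D_j/4,\,z_j]\), which has probability \(D_j/8\). Then
\(j\notin Y_z\). Let \(i\) be the last job of \(\sigma^0\) outside \(Y_z\). We have
\(Y_z=P_i\subseteq P_j\) and \(z_i\ge z\), so (a) gives
\(\bar c(P_j)-\bar c(Y_z)\le D_j/4+2\eps\). On every instance, monotonicity and
\eqref{eq:cover} give
\[
\begin{aligned}
  h_j(Y_z\cup Q_j)&\le\min\{h_j(Y_z),h_j(Q_j)\}\\
  &\le\min\{h_j(P_j),h_j(Q_j)\}+c(P_j)-c(Y_z).
\end{aligned}
\]
The last minimum has expectation
\(\frac12(g_j(P_j)+g_j(Q_j)-D_j)\le v+2\Gamma-D_j/2\). Therefore
\(g_j(Y_z\cup Q_j)\le v+3\Gamma-D_j/4\). Averaging over all \(z\in[-1,1]\) yields
\[
  \E_z\,g_j(R_j(\sigma_z))\le v+3\Gamma-\frac{D_j^2}{32}.
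\]
Together with (c), this bounds the expected loss of \(j\) under \(\pi\) by
\[
  v+7\eps+3\rho\Gamma+\Gamma D_j-\frac{\rho D_j^2}{32}
  \le v+7\eps+3\rho\Gamma+\frac{8\Gamma^2}\rho .
\]
By \eqref{eq:small}, this is at most \(v+8\eps\).
\qed
\end{proof}

\subsection{Regret Bounds}
\label{sec:regret}

The online algorithm plays arbitrarily in round~1. For \(s=1,2,4,\dots\),
\emph{epoch \(s\)} consists of rounds \(s+1,\dots,2s\). In each of these rounds the
algorithm draws a new schedule from a distribution \(\pi_s\), chosen as follows.

Let \(m:=\lfloor s/5\rfloor\), and define \(\eps\) as above. If \(m=0\) or
\(\eps>\eps_0\), let \(\pi_s\) be any fixed schedule. Otherwise, form five blocks of
size \(m\) from the first \(s\) instances, and run Extended LCL on block~1. Call its
output \(\hat\sigma\) \emph{isolated} if, for each proper suffix \(R\) of
\(\hat\sigma\), exactly one job \(j\notin R\) has \(\hat g_j(R)\le\hat v+2\eps\).
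\begin{itemize}
\item If \(\hat\sigma\) is isolated, set \(\pi_s:=\hat\sigma\).
\item Otherwise, compute \(\pi\) from blocks 1--4 as in Section~\ref{sec:splice}.
Let \(\pi_s\) be whichever of \(\pi\) and \(\hat\sigma\) has the smaller value of
\(\hat F\) on block~5.
\end{itemize}
Epoch \(s\) takes \(O(n^2s)\) time, so \(T\) rounds take \(O(n^2T)\) time.

\begin{lemma}\label{lem:alg}
For every \(t\ge1\), \(\|(\ALG_t-tv)_+\|_2=O(\sqrt{t\log n})\).
\end{lemma}

\begin{proof}
We first show that \(e_s:=(F(\pi_s)-v)_+\) satisfies
\(\|e_s\|_2=O(\sqrt{\log n/s})\). If \(m=0\) or \(\eps>\eps_0\), then
\(s=O(\log n)\), and the bound follows from \(e_s\le1\).

Otherwise, let \(\mathcal G\) be the event of Lemma~\ref{lem:two}. Let \(X'\) be the
larger of the errors \(|\hat F-F|\) at \(\pi\) and \(\hat\sigma\) on block~5. By
\eqref{eq:max}, \(\|X'\|_2=O(\eps)\). On \(\mathcal G\), block~1 satisfies
\(\hat F(\sigma^\star)\le v+\eps\le\hat v+2\eps\). If \(\hat\sigma\) is isolated, it
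follows by induction from the last position that \(\hat\sigma=\sigma^\star\), and
so \(e_s=0\). If it is not, Lemma~\ref{lem:splice} gives \(e_s\le8\eps+2X'\).
Outside \(\mathcal G\), we still have
\(F(\pi_s)\le F(\hat\sigma)+2X'\le v+2Z+2X'\), with \(Z\) computed on block~1. By
the Cauchy--Schwarz inequality and Lemma~\ref{lem:value},
\[
  \|e_s\|_2\le8\eps+2\|X'\|_2+2\|Z\|_4\,\Prob(\mathcal G^c)^{1/4}=O(\eps).
\]

In a round of epoch \(s\), each job's loss has conditional mean at most \(v+e_s\)
given the past. Applying \eqref{eq:max} to the deviations from these means, we get
\[
  \|(\ALG_t-tv)_+\|_2\le1+\sum_{s<t}s\|e_s\|_2+O(\sqrt{t\log n}).
\]
The sum runs over powers of two, so it is \(O(\sqrt{t\log n})\).
\qed
\end{proof}

Lemma~\ref{lem:value}, applied to all \(T\) instances, gives
\(\E[\OPT_T]\ge Tv-O(\sqrt{T\log n})\). With Lemma~\ref{lem:alg}, this proves our
main regret bound.

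\begin{theorem}\label{thm:regret}
For stochastic OMMT, under every distribution and for every \(T\), the algorithm
satisfies
\[
  \E[\Reg_T]=O\bigl(\sqrt{T\log n}\bigr).
\]
\end{theorem}

For general monotone costs, take \(\pi\) to be the schedule of
Theorem~\ref{thm:general} with \(\delta=n^{-5}\). Its accuracy is
\(O(\eps\log^{3/2}n)\), and the same proof gives expected regret
\(O(\sqrt T\log^2n)\).

The isolation test makes the algorithm settle on a unique optimum.

\begin{theorem}\label{thm:gap}
For stochastic OMMT with a unique minimizer of \(F\), the algorithm satisfies, for
every \(T\),
\[
  \E[\Reg_T]=O\Bigl(\frac{\log n}\Delta\Bigr).
\]
\end{theorem}

See Appendix~\ref{app:gap} for the proof.

\section{Lower Bounds}
\label{sec:lower}

In the OMMT instances of this section, time is measured in units of \(n\), so
that loss equals tardiness. Unspecified processing times are \(0\), and
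unspecified due dates are \(2\). The total processing time never exceeds \(2\), so
a job with due date \(2\) is never late.

\subsection{Lower Bounds on Regret}

The next construction has hidden classes of jobs that can be told apart only
through noise. To keep certain guard jobs on time, the learner must place nearly
all of a class behind its guard. For many rounds, it cannot do this without also
delaying the jobs of another class.

\begin{theorem}\label{thm:lower}
For all sufficiently large \(T\) and all \(n\ge100T+3\), every algorithm for
stochastic OMMT has \(\E[\Reg_T]=\Omega(\sqrt{T\log T})\) under some distribution.
\end{theorem}

\begin{proof}
There are three \emph{guards} \(G_0,G_1,G_2\) and \(n':=n-3\) \emph{ordinary} jobs.
Before the first round, each ordinary job \(i\) receives an independent uniform
class \(u_i\in\{0,1,2\}\). The classes determine the distribution, and it suffices
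to bound the regret averaged over them. Put
\[
  M:=\frac T6,\qquad x:=\sqrt{\frac{\ln T}{4M}},\qquad
  B:=M\Bigl(\frac12+x\Bigr).
\]
Each round has one of six equally likely types.
\begin{itemize}
\item \emph{Noise.} \(G_0\) has processing time \(1\). Independently, each ordinary
job \(i\) has due date \(0\) with probability \(\frac12-u_ix\).
\item \emph{Delay \(u\)}, for \(u=1,2\). \(G_u\) has processing time \(x\), and all
ordinary jobs have due date \(0\).
\item \emph{Guard \(u\)}, for \(u=0,1,2\). \(G_u\) has processing time \(\frac12+x\)
and due date \(0\). An ordinary job \(I\) is drawn uniformly, and has processing
time \(\frac14\) if \(u_I=u\).
\end{itemize}
For large \(T\) we have \(x\le1/4\), so all losses lie in \([0,1]\).

We first bound \(\OPT_T\). Let \(N\) be the number of noise rounds. Let \(S\) be the
sum, over the six types, of the absolute difference between the number of rounds
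of that type and \(M\). Then \(\E S=O(\sqrt T)\). Call an ordinary job \(i\)
\emph{unlucky} if it has due date \(0\) in more than
\(N(\frac12-u_ix)+x\sqrt{MN}\) noise rounds. Given the classes, the types, and the
draws \(I\), this has probability at most \(e^{-2Mx^2}=T^{-1/2}\).

Schedule the unlucky jobs first, and the remaining jobs in the order
\[
  G_0,\ \text{class }0,\ G_1,\ \text{class }1,\ G_2,\ \text{class }2 .
\]
Unlucky jobs have no loss. Any other job of class \(u\) loses at most
\(N(\frac12-ux)+x(M+N)/2\) in noise rounds, and loses \(x\) in each round of \(u\)
delay types. Its total is at most \(B+S\). The total loss of a guard is at most
\(B+S\) plus the number of rounds in which \(I\) is unlucky. That number has
expectation at most \(\sqrt T\). Thus
\begin{equation}\label{eq:optlower}
  \E[\OPT_T]\le B+O(\sqrt T).
\end{equation}

We next bound \(\ALG_T\). Write \(\E[\ALG_T]=B+\eta\), and suppose for contradiction
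that \(\eta\le Mx/100\). Let \(J\) be an independent uniform ordinary job, and define
\[
  q_t(u\mid w):=\Prob(J\text{ precedes }G_u\text{ in round }t\mid u_J=w).
\]
The expected total loss of \(G_u\) is \(B+\frac1{72}\sum_tq_t(u\mid u)\). Hence
\begin{equation}\label{eq:guards}
  \sum_{t=1}^Tq_t(u\mid u)\le72\eta=O\bigl(\sqrt{T\log T}\bigr)
  \qquad(u=0,1,2).
\end{equation}

Fix \(u\in\{1,2\}\) and \(t\le0.96\,T/u^2\). Let \(\omega\) consist of \(J\), the other
jobs' classes, the learner's randomness, and the types, the draws \(I\), and the
other jobs' due dates before round \(t\). Its law does not depend on \(u_J\). The
probability that \(J\) has been drawn as \(I\) is at most \(T/n'\le0.01\). If it has
not, \(\sigma^{(t)}\) is a function of \(\omega\) and of the due dates of \(J\) in
earlier noise rounds, and this function does not depend on \(u_J\).

Let \(\Psi\) be the log-likelihood ratio of these due dates, for class \(0\) against
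class \(u\). Under class \(0\), it is a sum of \(t-1\) i.i.d.\ terms of magnitude
\(O(x)\), each with mean
\[
  -\frac1{12}\ln(1-4u^2x^2)=(1+o(1))\frac{u^2\ln T}{2T}.
\]
So \(\Psi\) has mean at most \((0.48+o(1))\ln T\) and variance \(O(\log T)\). By
Chebyshev's inequality, \(\Prob(\Psi>0.49\ln T\mid u_J=0)=o(1)\), uniformly in
\(t\). Changing measure on the complementary event gives
\[
  q_t(u\mid0)\le T^{0.49}\,q_t(u\mid u)+0.01+o(1).
\]
Sum this over \(t\le0.96\,T/u^2\) and use \eqref{eq:guards}. For large \(T\), we
obtain \(\sum_{t=1}^T(1-q_t(u\mid0))\ge0.94\,T/u^2\).

Consequently, the expected total loss of \(J\), given \(u_J=0\), is
\[
\begin{aligned}
  &\frac1{12}\sum_t\bigl(1-q_t(0\mid0)\bigr)
  +\frac x6\sum_{u=1}^2\sum_t\bigl(1-q_t(u\mid0)\bigr)\\
  &\qquad\ge\frac M2-6\eta+1.175\,Mx\ \ge\ B+0.1\,Mx .
\end{aligned}
\]
On the other hand, let \(n_0\) be the size of class \(0\). The same conditional
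expectation is at most
\[
  \E\Bigl[\frac{3n_0}{n'}\ALG_T\Bigr]
  \le B+\eta+T\,\E\Bigl|\frac{3n_0}{n'}-1\Bigr|
  \le B+0.01\,Mx+T\sqrt{\frac2{n'}} .
\]
Since \(Mx=\sqrt{T\ln T/24}\) and \(n'\ge100T\), the two bounds conflict for large
\(T\). Thus \(\eta>Mx/100\), and \eqref{eq:optlower} completes the proof.
\qed
\end{proof}

In particular, Theorem~\ref{thm:regret} is tight for
\(n^{\kappa}\le T\le(n-3)/100\), for every fixed \(\kappa>0\). The dependence on
\(T\) and \(\Delta\) is already forced by three jobs.

\begin{theorem}\label{thm:three}
Let \(n=3\). For every sufficiently large \(T\), there are two OMMT distributions
under each of which every algorithm has \(\E[\Reg_T]=\Omega(\sqrt T)\). The first
has two optimal schedules and \(\Delta=1/6\). The second has a unique optimal
schedule and \(\Delta=\Theta(T^{-1/2})\).
\end{theorem}

See Appendix~\ref{app:three} for the proof. The first distribution rules out any
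general bound of the form \(o(\sqrt T)+f(n,\Delta)\), which answers the question
of~\cite{CHT} on multiple minimizers. The second shows that the factor
\(1/\Delta\) in Theorem~\ref{thm:gap} is necessary.

\subsection{Failure of FTL}

Our upper bounds cannot be obtained by a sharper analysis of the algorithm
of~\cite{CHT}.

\begin{proposition}\label{prop:ftl}
\begin{enumerate}
\item[(a)] For every \(n\), there is an OMMT distribution under which FTL,
implemented by Extended LCL with any tie-breaking, has
\(\E[\Reg_T]\ge T/5-1\) for all \(T\le(n-1)/10\).
\item[(b)] For every \(n\), there is a distribution over instances of
\(1||h_{\max}\), with costs in \([0,1]\), such that on every sample of size
\(1\le m\le(n-1)/10\), every minimizer \(\sigma\) of \(\hat F\) has
\(F(\sigma)\ge v+2/5\).
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:ftl} for the proof. The instances in part (a) and in
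Theorem~\ref{thm:lower} contain jobs whose length is comparable to the largest
possible tardiness, as the model permits. We make no such claims for the subclass
in which all jobs are uniformly short.

\section{Conclusion and Future Work}

Lawler's problem can be learned from polylogarithmically many samples, and
stochastic OMMT admits regret \(O(\sqrt{T\log n})\). Three questions remain. One is
whether the factor \(\log^3n\) in Theorem~\ref{thm:general} can be removed.
Another is whether the factor \(\sqrt{\log n}\) in Theorem~\ref{thm:regret} is
needed when \(T\) is much larger than \(n\). The third is whether the factor
\(\log n\) in Theorem~\ref{thm:gap} is needed.

\begin{thebibliography}{99}

\bibitem{BNSSSU}
Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., Ullman, J.:
Algorithmic stability for adaptive data analysis. In: STOC (2016)

\bibitem{BLM}
Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A
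Nonasymptotic Theory of Independence. Oxford University Press (2013)

\bibitem{BF}
Boyd, E.A., Faigle, U.: An algorithmic characterization of antimatroids.
Discrete Applied Mathematics \textbf{28}(3), 197--205 (1990)

\bibitem{CHT}
Chen, Y., Hatano, K., Takimoto, E.: Online learning for minimizing maximum
tardiness in single-machine scheduling. arXiv:2611.27067 (2026)

\bibitem{DFHPRR}
Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.:
Preserving statistical validity in adaptive data analysis. In: STOC (2015)

\bibitem{Eppstein}
Eppstein, D.: Decremental greedy polygons and polyhedra without sharp angles.
arXiv:2507.04538 (2025)

\bibitem{EKMM}
Even-Dar, E., Kleinberg, R., Mannor, S., Mansour, Y.: Online learning for global
cost functions. In: COLT (2009)

\bibitem{EMM}
Even-Dar, E., Mannor, S., Mansour, Y.: Learning with global cost in stochastic
environments. In: COLT (2010)

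\bibitem{HU}
Hardt, M., Ullman, J.: Preventing false discovery in interactive data analysis
is hard. In: FOCS (2014)

\bibitem{Hodgson}
Hodgson, T.J.: A note on single machine sequencing with random processing times.
Management Science \textbf{23}(10), 1144--1146 (1977)

\bibitem{JZ}
Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using
predictive variance reduction. In: NIPS (2013)

\bibitem{KS}
Kesselheim, T., Singla, S.: Online learning with vector costs and bandits with
knapsacks. In: COLT (2020)

\bibitem{Lawler}
Lawler, E.L.: Optimal sequencing of a single machine subject to precedence
constraints. Management Science \textbf{19}(5), 544--546 (1973)

\bibitem{Savitch}
Savitch, W.J.: Relationships between nondeterministic and deterministic tape
complexities. Journal of Computer and System Sciences \textbf{4}(2), 177--192
(1970)

\bibitem{SSSS}
Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability,
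stability and uniform convergence. Journal of Machine Learning Research
\textbf{11}, 2635--2670 (2010)

\bibitem{SU}
Steinke, T., Ullman, J.: Interactive fingerprinting codes and the hardness of
preventing false discovery. In: COLT (2015)

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:value}}
\label{app:value}

\begin{proof}
There is a set \(R^\circ\ne[n]\) with \(g_j(R^\circ)\ge v\) for all
\(j\notin R^\circ\). Otherwise, we could build a schedule from the back in which
every job has expected loss below \(v\). Take the pairs
\((j,R_j(\sigma^\star))\) for all \(j\), and \((j,R^\circ)\) for
\(j\notin R^\circ\).

The first pairs give \(\hat v\le\hat F(\sigma^\star)\le v+X\). In any schedule
\(\sigma\), the last job \(j\) outside \(R^\circ\) has
\(R_j(\sigma)\subseteq R^\circ\). Thus
\(\hat F(\sigma)\ge\hat g_j(R^\circ)\ge v-X\). Moreover,
\(F(\hat\sigma)\le\hat F(\hat\sigma)+Z\le\hat F(\sigma^\star)+Z\le v+2Z\). The tail
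bound is Hoeffding's inequality with a union bound. The moment bounds follow from
\eqref{eq:max} with \(N=2n\) and \(N=n2^n\).
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:depth}}
\label{app:depth}

\begin{proof}
Let \(A:=[g\le\tau]\) and \(R_j^\star:=R_j(\sigma^\star)\). If \(\tau\ge v\), then by
induction \(A^i(\emptyset)\) contains the last \(i\) jobs of \(\sigma^\star\) for
\(i\le n\). This proves the first claim.

For the second, let \(S_i:=\{j:\bar c(R^\star_j)<i\eps\}\). These sets are suffixes
of \(\sigma^\star\), with \(S_0=\emptyset\) and \(S_k=[n]\). Let
\(j\in S_{i+1}\setminus S_i\), and let \(j'\) be the last job of \(\sigma^\star\)
outside \(S_i\). Then \(S_i=R^\star_{j'}\subseteq R^\star_j\) and
\(\bar c(S_i)\ge i\eps\). By \eqref{eq:cover},
\[
  g_j(S_i)\le g_j(R_j^\star)+\bar c(R_j^\star)-\bar c(S_i)\le v+\eps\le\tau .
\]
Thus \(S_{i+1}\subseteq A(S_i)\), and so \(S_k\subseteq A^k(\emptyset)\).
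\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

\begin{proof}
Let \(R\) be a proper suffix of \(\sigma^\star\), and let \(j\notin R\) be any job
other than the one immediately before \(R\). Moving \(j\) to that position gives a
different schedule and increases no other job's loss. By uniqueness,
\(g_j(R)\ge v+\Delta\).

Call a sample \emph{accurate} if \(|\hat g_j(R)-g_j(R)|\le\Delta/4\) for all proper
suffixes \(R\) of \(\sigma^\star\) and all \(j\notin R\). A sample of size \(m\) is
inaccurate with probability at most \(2n^2e^{-m\Delta^2/8}\). On an accurate sample,
Extended LCL returns \(\sigma^\star\) and \(\hat v\le v+\Delta/4\), while every
competing job has empirical cost at least \(v+3\Delta/4\). The output is therefore
isolated if \(\eps<\Delta/4\).

Let \(s_0\) be the least power of two that is at least \(C_0\ln n/\Delta^2\), where
\(C_0\) is a sufficiently large absolute constant. Since \(\Delta\le1\), every epoch
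\(s\ge s_0\) then has \(\eps<\min\{\eps_0,\Delta/4\}\) and
\begin{equation}\label{eq:settle}
  \Prob(\pi_s\ne\sigma^\star)\le e^{-4s/s_0}.
\end{equation}
It suffices to bound the expected regret by \(O(\sqrt{s_0\log n})\). For
\(T\le s_0\), this follows from Theorem~\ref{thm:regret}. Assume \(T>s_0\).

Define \(\mu_j:=g_j(R_j(\sigma^\star))\) and
\[
  N_j(t):=\sum_{r=1}^t\bigl(\ell_j^{(r)}(\sigma^\star)-\mu_j\bigr),
  \qquad N(t):=\max_j|N_j(t)|.
\]
The realized cost of \(\sigma^\star\) is
\(V:=\max_j(T\mu_j+N_j(T))\ge Tv-N(T)\). For every \(j\) and \(s\le T\),
\[
\begin{aligned}
  \sum_{t=s+1}^T\ell_j^{(t)}(\sigma^\star)
  &=\Bigl(1-\frac sT\Bigr)\bigl(T\mu_j+N_j(T)\bigr)+\frac sTN_j(T)-N_j(s)\\
  &\le V-sv+\frac{2s}TN(T)+N(s).
\end{aligned}
\]
If the algorithm plays \(\sigma^\star\) in all rounds \(s+1,\dots,T\), it follows that
\[
  \ALG_T-V\le H_s:=(\ALG_s-sv)_++\frac{2s}TN(T)+N(s).
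\]
Lemma~\ref{lem:alg} and \eqref{eq:max} give \(\|H_s\|_2=O(\sqrt{s\log n})\).

Let \(\mathcal S\) consist of \(T\) and the powers of two in \([s_0,T)\). Let
\(s^\ast\) be the least \(s\in\mathcal S\) such that \(\sigma^\star\) is played in all
rounds \(s+1,\dots,T\). If \(s^\ast=s>s_0\), then the preceding element
\(s'\ge s/2\) of \(\mathcal S\) has \(\pi_{s'}\ne\sigma^\star\). By
\eqref{eq:settle}, \(\Prob(s^\ast=s)\le e^{-2s/s_0}\). The Cauchy--Schwarz inequality
now gives
\[
  \E[\ALG_T-V]\le\sum_{s\in\mathcal S}\|H_s\|_2\sqrt{\Prob(s^\ast=s)}
  =O\bigl(\sqrt{s_0\log n}\bigr).
\]

Finally, Lemma~\ref{lem:value} on all \(T\) instances gives
\(0\le V-\OPT_T\le2TX\). The difference is zero if this sample is accurate, which
fails with probability at most \(e^{-4T/s_0}\). By Cauchy--Schwarz again,
\(\E[V-\OPT_T]=O(\sqrt{T\log n}\,e^{-2T/s_0})=O(\sqrt{s_0\log n})\).
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}
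\label{app:three}

\begin{proof}
Let \(\delta:=\eta/\sqrt T\) for a small constant \(\eta>0\), and let
\(\theta\in\{0,\delta/2\}\). There are three equally likely types of round. In type
\(j\in\{1,2\}\), we set \(p_j=1\) and \(d_j=0\). In type~3, we set
\[
  p_1=p_2=\delta,\qquad p_3=\tfrac12,\qquad d_1=\delta-\theta,\qquad d_2=\delta .
\]
The order \((1,2,3)\) has value \((1+\delta)/3\), and \((2,1,3)\) has value
\((1+\delta+\theta)/3\). The best order that does not end with job~3 has value
\((1+\delta)/3+1/6\). Thus \(\theta=0\) gives two minimizers and \(\Delta=1/6\), while
\(\theta=\delta/2\) gives one minimizer and \(\Delta=\delta/6\).

Let \(M_j\) count the rounds of type \(j\), and let \(J\in\{1,2\}\) maximize \(M_j\),
with ties resolved in favor of~1. Consider the order that begins with \(J\) and
ends with~3. Let \(B\ge M_J\) be the total loss of \(J\) under it. The other job
\(3-J\) loses at most \(M_{3-J}+2\delta T\), so
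\[
  \OPT_T\le B+2\delta T\cdot\mathbf 1\{|M_1-M_2|\le2\delta T\}.
\]
By the central limit theorem, the indicator has expectation at most
\(2\eta+o(1)\). On the other hand, \(\ALG_T\ge B+\delta N\), where \(N\) counts the
type-3 rounds in which the learner puts \(J\) after \(3-J\).

Fix \(t\le T/2\). By Chebyshev's inequality, with probability at least \(3/4\) the
counts of types 1 and 2 before round \(t\) differ by at most \(2\sqrt T\).
Independently of these counts and of \(\sigma^{(t)}\), round \(t\) has type~3 with
probability \(1/3\). The later rounds shift the difference by more than
\(2\sqrt T\) in either prescribed direction with probability at least an absolute
constant \(c_1>0\), again by the central limit theorem. Prescribe the direction
that makes \(J\) the later of jobs 1 and 2 in \(\sigma^{(t)}\). Then round \(t\)
contributes at least \(c_1/4\) to \(\E N\). For large \(T\), we get
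\(\E N\ge c_1T/9\), and so
\[
  \E[\Reg_T]\ge\eta\sqrt T\,\bigl(c_1/9-4\eta-o(1)\bigr).
\]
Take \(\eta:=c_1/72\).
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ftl}}
\label{app:ftl}

\begin{proof}
In both parts, \(I\) is uniform on \([n-1]\). A job in \([n-1]\) is \emph{seen} if it
has occurred as \(I\) in the sample, and \emph{unseen} otherwise.

(a) There are two equally likely types of round. In the first, we draw \(I\) and set
\(p_n=p_I=1\), \(d_n=1\), and \(d_i=7/4\) for \(i\notin\{I,n\}\). In the second,
\(p_n=1\) and \(d_i=3/4\) for all \(i<n\). Any order that begins with job \(n\) shows
that \(\OPT_T\le T/4\).

Suppose that \(k\ge1\) rounds of the second type have occurred. Consider a step of
Extended LCL with \(n\notin R\). Let \(r\) count the past rounds of the first type
with \(I\notin R\), and let \(r_i\) count those with \(I=i\). The cumulative cost of
job \(n\) is \(r\), and that of any other job \(i\notin R\) is \((r-r_i+k)/4\). If
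\(r>0\), some seen job outside \(R\) is strictly cheaper than all unseen jobs. If
\(r=0\), job \(n\) is. Thus only seen jobs are placed after job \(n\).

At most a tenth of the jobs in \([n-1]\) are seen. The expected loss of job \(n\) in
round \(t\) is therefore at least \(0.45(1-2^{1-t})\). Hence
\(\E[\Reg_T]\ge0.45(T-2)-T/4\ge T/5-1\).

(b) Let \(p_n=2\) and \(p_I=1\), with all other processing times zero. Job \(n\) pays
\(1\) if it completes at time \(3\) or later. Each job \(i\notin\{I,n\}\) pays \(1/2\)
if it completes at time \(2\) or later, that is, if it follows job \(n\). All other
costs are zero. Starting with job \(n\) shows that \(v\le1/2\).

The order consisting of the unseen jobs, then job \(n\), then the seen jobs has
empirical value at most \((m-1)/(2m)<1/2\). Any order with an unseen job after job
\(n\) has empirical value at least \(1/2\). So every empirical minimizer puts all
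unseen jobs before job \(n\), whose expected loss is then at least \(9/10\).
\qed
\end{proof}

\end{document}
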